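\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\semi}{\mathrm{sc}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[Minimax regret of rank selection]{Minimax regret of rank selection in square multivariate regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how closely a data-driven rank can approach the risk of the best reduced rank estimator in multivariate regression. The noise is Gaussian, the signal is arbitrary, and the rank of the design equals the number $n$ of responses. When the variance $\sigma^2$ is known, we prove that every selection rule has a worst-case regret of order at least $\sigma^2 n\log\log n$, and we construct a rule which attains this order. When the variance is unknown and $d$ residual degrees of freedom are available, the minimax regret is of order $\sigma^2(n\log\log n+n^2/\sqrt{1+d})$. In contrast, the usual criteria with a deterministic penalty have a worst-case regret of order at least $\sigma^2n^2$, whatever the penalty.
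\end{abstract}

\maketitle

\section{Introduction}
Our starting point is the paper of Giraud~\cite{Giraud} on the regression model
\begin{equation}\label{model}
Y=XA+\sigma E.
\end{equation}
The response $Y$ has size $m\times n$, the design $X$ has size $m\times p$, the matrix $A$ is unknown, and the entries of $E$ are independent standard Gaussian variables. Let $\widehat A_r$ be a least squares estimator of rank at most $r$, and let
$$L(r)=\|X\widehat A_r-XA\|^2$$
be its loss in Hilbert--Schmidt norm. Extending the work of Bunea, She and Wegkamp~\cite{BSW}, Giraud selects the rank by minimizing
\begin{equation}\label{critknown}
\|Y-X\widehat A_r\|^2+\pen(r)\sigma^2
\end{equation}
when the variance is known, and
\begin{equation}\label{critunknown}
\log\|Y-X\widehat A_r\|^2+\pen(r)
\end{equation}
when it is not. He identifies the minimal penalties in terms of Ky-Fan norms of a Gaussian matrix, and proves oracle-type inequalities with an unspecified leading constant. For principal component analysis, he concludes that the selected number of components is nearly as good as the best one \cite[Section 5.1]{Giraud}.

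We determine how far this conclusion can be improved, by another penalty or by any other method. For a selection rule $\hat r=\hat r(Y)$, consider the two regrets
$$\Reg(\hat r)=\E[L(\hat r)]-\min_r\E[L(r)]\qquad\textrm{and}\qquad \Reg^+(\hat r)=\E\big[L(\hat r)-\min_r L(r)\big].$$
We have $\Reg\leq\Reg^+$. Our lower bounds hold for $\Reg$ and our upper bounds for $\Reg^+$. Throughout the paper we work in the square case
\begin{equation}\label{square}
\mathrm{rank}(X)=n,
\end{equation}
so that $r$ ranges over $\{0,\ldots,n\}$. There is no other assumption on $X$, and none on $A$.

Our main result is that, for known variance,
$$\inf_{\hat r}\sup_A\ \Reg(\hat r)\ \asymp\ \sigma^2\,n\log\log n.$$
For unknown variance, the minimax regret is of order $\sigma^2(n\log\log n+n^2/\sqrt{1+d})$, where $d=n(m-n)$. We also show that Criteria~(\ref{critknown}) and~(\ref{critunknown}) have a worst-case regret at least $c\,\sigma^2n^2$ for every deterministic penalty. This is the order achieved by the rule $\hat r=n$, which performs no rank reduction at all.

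The natural benchmark is the theorem of Kneip~\cite{Kneip}. For a family of ordered linear smoothers with best risk $R^*$, it shows that Mallows' criterion has regret $O(\sigma\sqrt{R^*}+\sigma^2)$, whatever the size of the family. Here $R^*\leq \E[L(n)]=n^2\sigma^2$, so an analogue for the nested family $(X\widehat A_r)_r$ would give a regret $O(n\sigma^2)$. Our lower bound shows that no selection rule satisfies such an analogue.

Section~2 collects some facts on the loss curve and on free convolution. Sections~3 and~4 treat known and unknown variance, Section~5 contains some comments, and the proofs are in Section~6.

\subsection*{What is new, and what is borrowed}
The sharpest published results that we know concern signals whose rank stays fixed as $n\to\infty$. In that regime, Gavish and Donoho~\cite{GD} showed that the threshold $4\sigma\sqrt{n/3}$ on the singular values is asymptotically optimal, and Donoho, Gavish and Romanov~\cite{DGR} showed that the oracle loss is typically attained exactly. This threshold corresponds to a linear penalty in~(\ref{critknown}), so by Proposition~\ref{proppen1} its optimality does not extend to all signals. Bing and Wegkamp~\cite{BW} studied rank recovery and oracle inequalities for unknown variance. Unbiased risk estimates are derived in~\cite{CST,MCWZ,Hansen}, and~\cite{YWY} reports simulations where the rank that they select is close to optimal. The exact order of the minimax regret does not seem to have been determined before.

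Our lower bound uses the classical fact that Chebyshev polynomials diagonalize the fluctuations of the spectrum of a Gaussian matrix \cite{Johansson,CD}. Our upper bound uses the first order formula for overlaps which underlies rotation invariant estimators~\cite{BABP}. Local versions of this formula are known as eigenstate thermalization: see \cite{CEHS} for singular vectors in the bulk with a bounded signal, and \cite{EHR} for eigenvectors near singularities of the density. We need an arbitrary signal, and we can only afford to lose powers of $\log n$ rather than $n^\eps$, so we prove the required estimates. We do so by the method of characteristics, following \cite{HL} for the local law and \cite{CEH} for centered observables. Lemma~\ref{lemfree} is essentially due to Biane~\cite{Biane}. Lemma~\ref{lemdiv} comes from the Gaussian change of variables formula~\cite{Ramer}, and is an exponential counterpart of the second order Stein identity of~\cite{BZ}.

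\subsection*{Notations}
We write $M^*$ for the adjoint of $M$, $\|M\|$ and $\|M\|_\op$ for its Hilbert--Schmidt and operator norms, and $M_r$ for its singular value decomposition truncated at rank $r$. The letters $c,C,n_0$ denote positive numerical constants, which may change from line to line. The Stieltjes transform of a measure $\mu$ is $z\mapsto\int(x-z)^{-1}\mu(dx)$, and $\eta$ stands for $\im z$.

\section{A few facts on $L(r)$ and on free convolution}
\subsection{The loss curve}
Let the columns of the $m\times n$ matrix $O$ form an orthonormal basis of the range of $X$. Then
$$Z=O^*Y=\Theta+\sigma\,\Xi,$$
where $\Xi$ is a standard Gaussian $n\times n$ matrix. By~(\ref{square}), $\Theta=O^*XA$ can be any $n\times n$ matrix. We have $X\widehat A_r=OZ_r$ \cite[Lemma 2]{Giraud}, hence $L(r)=\|Z_r-\Theta\|^2$. The residual $Y-OZ$ is independent of $Z$, and in a suitable basis it consists of $d=n(m-n)$ independent $N(0,\sigma^2)$ variables.

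Let $\hat\sigma>0$ be either $\sigma$ or an estimator of it, and write the singular value decomposition
$${Z\over\hat\sigma\sqrt n}=\sum_{k=1}^n y_k\,\mathbf u_k\mathbf v_k^*,\qquad y_1>\cdots>y_n>y_{n+1}=0\quad\textrm{a.s.}$$
Expanding $L(r)=\|\sigma\Xi-(Z-Z_r)\|^2$ gives
\begin{equation}\label{loss}
L(r)=L(n)+n\hat\sigma^2\sum_{k>r}(y_k^2-2y_ke_k),\qquad\textrm{with}\quad e_k={\sigma\over\hat\sigma\sqrt n}\,\mathbf u_k^*\,\Xi\,\mathbf v_k.
\end{equation}
To select the rank, we must thus estimate partial sums of the overlaps $e_k$. We denote by $\mu_n=(2n)^{-1}\sum_{k\leq n}(\delta_{y_k}+\delta_{-y_k})$ the symmetrized spectral measure and by $g$ its Stieltjes transform.

A smooth odd function $f$ acts on matrices by $\sum_k y_k\mathbf u_k\mathbf v_k^*\mapsto\sum_kf(y_k)\mathbf u_k\mathbf v_k^*$. The Jacobian of this map is symmetric, and its $n^2$ eigenvalues are (see \cite{CST})
\begin{equation}\label{jacobian}
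f'(y_k)\quad(k\leq n),\qquad {f(y_j)-f(y_k)\over y_j-y_k}\quad\textrm{and}\quad{f(y_j)+f(y_k)\over y_j+y_k}\quad(j<k\leq n).
\end{equation}
In particular the map is $\|f'\|_\infty$-Lipschitz. We write $\Div(f)$ for the sum of the numbers~(\ref{jacobian}).

\subsection{Free convolution}
Let $\semi_t$ be the semicircle law of variance $t$, and let $\nu$ be a compactly supported probability measure. The Stieltjes transform $s(z)$ of the free convolution $\nu\boxplus\semi_t$ is the unique solution with positive imaginary part of
\begin{equation}\label{pastur}
s(z)=\int{\nu(da)\over a-z-ts(z)},\qquad \eta>0.
\end{equation}
We recall that $(\nu\boxplus\semi_t)\boxplus\semi_{t'}=\nu\boxplus\semi_{t+t'}$. The constants in the next lemma do not depend on $\nu$.

\begin{lemma}\label{lemfree}
Let $t\in[1/4,2]$ and write $\rho=\im s$.
\begin{enumerate}
\item[(i)] We have $|s|\leq t^{-1/2}$ and $\rho^2|s'|\leq C$. The function $s$ extends to the closed upper half-plane, where $|s(z)-s(w)|\leq C|z-w|^{1/3}$.
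\item[(ii)] The function $x\mapsto x+t\re s(x)$ is nondecreasing on $\R$.
\item[(iii)] If $x\in\R$ and $\rho(x)>0$, then $s$ extends analytically to the disc of center $x$ and radius $c\rho(x)^5$, and it is bounded by $C$ there.
\end{enumerate}
\end{lemma}

\section{The case of known variance}
We start with the lower bound.

\begin{theorem}\label{thmlower}
Assume~(\ref{square}) and $n\geq n_0$. Then every selection rule $\hat r$, which may depend on $X$ and $\sigma$, satisfies
$$\sup_A\ \Reg(\hat r)\geq c\,\sigma^2\,n\log\log n.$$
\end{theorem}

This order is attained by a criterion with a random penalty, built from two ingredients.

The first one is a pilot estimate of the spectrum. Let
$$\D=\{z:\ |\re z|\leq10,\ 0<\eta\leq1\}\quad\textrm{and}\quad\|S\|_\D=\sup_{z\in\D}\eta\,|S(z)|.$$
Among the measures of the form $\nu\boxplus\semi_{1/2}$, we pick $\hat\mu$ whose Stieltjes transform $\hat s$ minimizes $\|g-\hat s\|_\D$ up to $1/n$. A measurable choice is obtained by searching in a countable dense subfamily.

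The second one is a smooth cutoff. Fix a smooth nonincreasing function $\phi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a bandwidth $h\in(0,1]$, set
$$f_a(u)=u\,\phi\Big({|u|-a\over h}\Big)\qquad\textrm{and}\qquad a_r=h\lceil y_{r+1}/h\rceil.$$
We select $\hat r$ by minimizing over $\{r:\ y_{r+1}\leq6\}$ the criterion
\begin{equation}\label{newcrit}
\begin{gathered}
\mathrm{Crit}(r)=\|Y-X\widehat A_r\|^2+\widehat{\pen}(r)\,\hat\sigma^2,\\
\textrm{with}\quad\widehat{\pen}(r)=2n^2-2\Div(f_{a_r})-4n\sum_{k\leq r}f_{a_r}(y_k)\re\hat s(y_k).
\end{gathered}
\end{equation}
The first two terms of $\widehat{\pen}(r)$ form Stein's covariance penalty for a smoothed truncation. The last one corrects for the smoothing.

\begin{theorem}\label{thmupper}
There is a numerical constant $K_0$ such that the following holds. Assume~(\ref{square}) and $n\geq3$. Let $\hat r$ minimize~(\ref{newcrit}) with $\hat\sigma=\sigma$ and $h=(\log n)^{-K}$, where $K\geq K_0$. Then
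$$\sup_A\ \Reg^+(\hat r)\leq C(K)\,\sigma^2\,n\log\log n,$$
where $C(K)$ depends on $K$ only.
\end{theorem}

In particular, $\E[L(\hat r)]/\E[\min_rL(r)]\to1$ along any sequence of signals whose oracle loss is of larger order than $\sigma^2n\log\log n$. The next proposition shows that the penalty has to be random.

\begin{proposition}\label{proppen1}
Assume~(\ref{square}) and $n\geq n_0$. Let $\pen:\{0,\ldots,n\}\to\R\cup\{+\infty\}$ be deterministic and not identically infinite. If $\hat r$ minimizes~(\ref{critknown}), then
$$\sup_A\ \Reg(\hat r)\geq c\,\sigma^2n^2.$$
Consequently, $\E[L(\hat r)]>(1+c/2)\min_r\E[L(r)]$ for some $A$.
\end{proposition}

The obstruction is a lack of monotonicity. Criterion~(\ref{critknown}) keeps more components when the singular values increase. We exhibit two signals such that the one which produces the larger singular values calls for fewer components.

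\section{The case of unknown variance}
When $d>0$, we use Criterion~(\ref{newcrit}) with $\hat\sigma^2=\|Y-OZ\|^2/d$ and $h=(\log n)^{-K_0}$. When $d=0$, we take $\hat r=n$. This rule is optimal for every sample size.

\begin{theorem}\label{thmunknown}
Assume~(\ref{square}) and $n\geq n_0$, and set
$$\psi(m,n)=n\log\log n+{n^2\over\sqrt{1+n(m-n)}}.$$
Every rule $\hat r$ which does not depend on $\sigma$ satisfies $\sup_{A,\sigma}\sigma^{-2}\Reg(\hat r)\geq c\,\psi(m,n)$. The rule described above satisfies $\sup_{A,\sigma}\sigma^{-2}\Reg^+(\hat r)\leq C\,\psi(m,n)$.
\end{theorem}

Thus the order of the regret is the same as for known variance exactly when $m-n$ is at least of order $n/(\log\log n)^2$. When $m=n$, every rule has a worst-case regret of order at least $n^2\sigma^2$. Deterministic penalties never do better than this, however large $m$ is.

\begin{proposition}\label{proppen2}
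Assume~(\ref{square}), $n\geq n_0$ and $m>n$, and let $\pen$ be as in Proposition~\ref{proppen1}. If $\hat r$ minimizes~(\ref{critunknown}), or~(\ref{critknown}) with $\hat\sigma^2$ in place of $\sigma^2$, then $\sup_A\Reg(\hat r)\geq c\,\sigma^2n^2$ for every $\sigma>0$.
\end{proposition}

\section{Comments}
\subsection{Principal component analysis}
For $X=I_n$, the estimator $\widehat A_r$ is the projection of the data on its first $r$ principal components. Theorems~\ref{thmlower} and~\ref{thmupper} then give the minimax price, $\sigma^2n\log\log n$, of choosing the number of components of a square matrix when the noise level is known.

\subsection{Why an iterated logarithm?}
The following picture is only a guide to the proofs. If $\Theta$ is itself Gaussian, with the same variance as the noise, then all ranks have the same posterior loss, and a small perturbation of the spectrum decides which one is best. The noise damps the $j$-th Fourier mode of this perturbation by $2^{-j}$, so only about $\log n$ modes matter. These modes are observed with errors of variance $1/j$, and $J$ such errors can hide a peak of height $\log J$ at an unknown location.

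\subsection{Limitations}
We only treat Gaussian noise and the square case~(\ref{square}), in which the symmetrized spectrum is governed by the scalar equation~(\ref{pastur}). The signals used in the lower bounds have a rank of order $n$, and we do not determine the regret over classes of small rank. We have not evaluated the constants, and we make no claim on the cost of computing $\hat\mu$.

\section{Proofs of the main results}
We write $\ell=\log n$ and we may assume that $n$ is large. An event has \emph{high probability} if, for every $k$, its complement has probability $O(n^{-k})$ uniformly in the signal. We write $U\prec V$ if $|U|\leq\ell^CV$ with high probability, for some numerical constant $C$.

A bound which depends on parameters such as $t,z,b$ is meant to hold for all of them on a single event. For $\eta\geq c/n$, the resolvent quantities below are, with high probability, H\"older continuous in these parameters with constants polynomial in $n$. It is therefore enough to argue for fixed parameters, and then to take a union bound over a grid of polynomial size.

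\subsection{Proof of Lemma~\ref{lemfree}}
Set $\omega=z+ts$, $I=\int|a-\omega|^{-2}\nu(da)$ and $I_2=\int(a-\omega)^{-2}\nu(da)$. The imaginary part of~(\ref{pastur}) reads $\rho=(\eta+t\rho)I$. Hence $tI\leq1$ and $|s|\leq t^{-1/2}$. Differentiating~(\ref{pastur}) gives $s'=I_2/(1-tI_2)$ and $\omega'=1/(1-tI_2)$, where
$$\re(1-tI_2)=1-tI+2t(\im\omega)^2\int{\nu(da)\over|a-\omega|^4}\geq2t(I\im\omega)^2=2t\rho^2.$$
Thus $\rho^2|s'|\leq C$. Together with $|s'|\leq\rho/\eta$, this gives $|s'|\leq C\eta^{-2/3}$, and (i) follows. Since $\re\omega'>0$, we also get (ii).

For (iii), let $\omega_0=x+ts(x)$, $\rho=\rho(x)$ and $\varphi(\omega)=\omega-t\int(a-\omega)^{-1}\nu(da)$. We have $\varphi(\omega_0)=x$ and $|\varphi'(\omega_0)|\geq2t\rho^2$. On the disc $|\omega-\omega_0|\leq t\rho/2$ we have $|a-\omega|\geq|a-\omega_0|/2$, so $|\varphi'|\leq5$. By Cauchy's inequality, $|\varphi'-\varphi'(\omega_0)|\leq t\rho^2$ on a disc of radius $c\rho^3$. Hence $\varphi$ has an analytic inverse on $\{|z-x|<c\rho^5\}$, and $(\varphi^{-1}(z)-z)/t$ is the required extension.

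\subsection{Two technical lemmas}
\begin{lemma}\label{lemdiv}
Let $\xi$ be a standard Gaussian vector and $F$ a $\Lambda$-Lipschitz vector field. Set $\delta F=\xi\cdot F(\xi)-\mathrm{div}F(\xi)$ and $V^2=\|F(\xi)\|^2+\|\nabla F(\xi)\|^2$. Then for all $v,x>0$,
$$\p\big(|\delta F|>2v\sqrt x+2\Lambda x,\ V\leq v\big)\leq2e^{-x}.$$
In particular, if $V\leq n^C\Lambda$, then $\delta F\prec V+\Lambda$.
\end{lemma}
\begin{proof}
For $|\theta|\leq1/(2\Lambda)$, the map $\xi\mapsto\xi+\theta F(\xi)$ is a bi-Lipschitz bijection. A change of variables gives
$$\E\big[\det(I+\theta\nabla F)\exp(-\theta\,\xi\cdot F-\theta^2\|F\|^2/2)\big]=1.$$
Since $\log\det(I+M)\geq\Tr M-\|M\|^2$ for $\|M\|_\op\leq1/2$, we get $\E[\exp(-\theta\,\delta F-\theta^2V^2)]\leq1$. Markov's inequality with $|\theta|=\min(\sqrt x/v,1/(2\Lambda))$ gives the first claim. For the second one, take $x=\ell^2$ and $v=2^j\Lambda$ with $0\leq j\leq C\ell$.
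\end{proof}

We call \emph{bump of width $w$} a function $\psi$ supported in an interval of length $w$, such that $\|\psi^{(j)}\|_\infty\leq C_jw^{-j}$ for all $j\geq0$.

\begin{lemma}\label{lembump}
Let $\zeta$ be a finite signed measure with Stieltjes transform $S$, and let $\psi$ be a bump of width $w$. Then for any integer $k\geq0$,
$$\Big|\int\psi\,d\zeta\Big|\leq C'_k\,\sup\big\{(\eta/w)^k\,\eta\,|S(u+i\eta)|:\ u\in\mathrm{supp}\,\psi,\ 0<\eta\leq w\big\}.$$
If $\zeta$ is the difference of two probability measures, one of which has a density bounded by $1$, then $|\zeta(I)|\leq C\ell\,\|S\|_\D+C/n$ for every interval $I\subset[-9,9]$.
\end{lemma}
\begin{proof}
Let $\tilde\psi(u+iv)=\phi(2|v|/w-1)\sum_{j\leq k+1}\psi^{(j)}(u)(iv)^j/j!$. It is supported in a rectangle of area $2w^2$, and $|\bar\partial\tilde\psi|$ is at most a constant times $|v|^{k+1}w^{-k-2}$. The first claim follows from the Helffer--Sj\"ostrand formula $\int\psi\,d\zeta=\pi^{-1}\iint\bar\partial\tilde\psi\,S\,du\,dv$. For the second one, bound $\mathbf 1_I$ from above and from below by smooth functions which coincide with it at distance $1/n$ from the endpoints. Each of them is a sum of $O(\ell)$ bumps of width at most $1$, and we take $k=0$.
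\end{proof}

\subsection{A local law for an arbitrary signal}
The dilation of a real $n\times n$ matrix $M$ is $\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$. Let $H_0$ be the dilation of a deterministic matrix, and $\nu$ its spectral measure. Let $W_t$ be the dilation of $\Xi_t/\sqrt n$, where the entries of $\Xi_t$ are independent Brownian motions. With high probability, $\|W_t\|_\op\leq3$ for all $t\leq2$.

For $2n\times2n$ matrices we write $\tr M=\Tr(M)/2n$ and $|M|_2^2=\tr{MM^*}$. We set
$$G_t(z)=(H_0+W_t-z)^{-1},\qquad g_t=\tr{G_t},$$
and we denote by $s_t$ the Stieltjes transform of $\nu\boxplus\semi_t$. Recall that $GG^*=\im G/\eta$, so $|G|_2^2=\im g/\eta$. Let $\Gamma_{ij}$ be the dilations of the $n^2$ elementary matrices. The matrix $G$ is symmetric and its two diagonal blocks have the same trace, so
\begin{equation}\label{covariance}
{1\over n}\sum_{i,j}\Gamma_{ij}G\,\Gamma_{ij}=g\,I+{1\over n}G^\circ,
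\end{equation}
where $G^\circ$ is $G$ with its diagonal blocks replaced by zero. From now on, $z$ stays in a fixed bounded subset of the upper half-plane.

\begin{lemma}\label{lemlocal}
For $t\in[1/4,2]$, we have $g_t(z)-s_t(z)\prec1/(n\eta)$.
\end{lemma}
\begin{proof}
Fix $z$ and a final time $T\in[1/4,2]$. Set $s=s_T(z)$, $\rho=\im s$ and
\begin{equation}\label{charac}
z_t=z+(T-t)s,\qquad\eta_t=\eta+(T-t)\rho.
\end{equation}
Since $z_t+ts$ is constant, (\ref{pastur}) gives $s_t(z_t)=s$. With $G=G_t(z_t)$ and $\Delta_t=g_t(z_t)-s$, It\^o's formula and~(\ref{covariance}) give
\begin{equation}\label{ito}
dG=-G\,dW\,G+\Delta_t\,G^2\,dt+n^{-1}GG^\circ G\,dt,\qquad\Delta_0=0.
\end{equation}
The bracket of a martingale $\int\tr{M\,dW}$ grows at rate at most $|M|_2^2/n^2$.

Assume first that $n\eta(\rho+\eta)\geq\ell^3$, and stop the process when $|\Delta_t|$ reaches $\ell^3/(n\eta_t)$. Until then, $\im g\leq\rho+\ell^3/(n\eta_t)\leq2(\rho+\eta)$. We have
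$$\Delta_t=R_t+\int_0^t\tr{G^2}\Delta_u\,du,\quad\textrm{with}\quad R_t=-\int_0^t\tr{G^2dW}+{1\over n}\int_0^t\tr{G^2G^\circ}\,du.$$
We use the bounds $|G^2|_2^2\leq\im g/\eta_t^3$ and $|\tr{G^2G^\circ}|\leq\im g/\eta_t^2$, together with
$$(\rho+\eta)\int_0^t\eta_u^{-j-1}du\leq3\eta_t^{-j}\quad\textrm{for } j\geq1.$$
They show that the drift of $R_t$ is at most $C/(n\eta_t)$ and that its bracket is at most $C/(n\eta_t)^2$. We apply the exponential martingale inequality on each of the $O(\ell)$ dyadic ranges of $\eta_t$. With high probability, $|R_t|\leq C\ell/(n\eta_t)$ up to the stopping time.

Moreover $|\tr{G^2}|\leq\alpha_t:=\rho/\eta_t+\ell^3/(n\eta_t^2)$, and our assumption gives $\int_u^t\alpha\leq\log(\eta_u/\eta_t)+2$. By Gronwall's lemma,
$$|\Delta_t|\leq{C\ell\over n\eta_t}\Big(1+\int_0^t\alpha_u\,du\Big)\leq{C\ell^2\over n\eta_t}.$$
So the process is not stopped, and $|\Delta_T|\leq\ell^3/(n\eta)$.

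If $n\eta(\rho+\eta)<\ell^3$, move $z$ upwards to the height $\eta_*\leq1$ where equality holds. The functions $\eta\im g_T$ and $\eta\im s_T$ increase with $\eta$, so they are at most $2\ell^3/n$ below $\eta_*$. Hence $|g_T'-s_T'|\leq4\ell^3/(n\eta^2)$ there, and we integrate down from $\eta_*$.
\end{proof}

We record the case $H_0=0$. If $\mu_n$ is the symmetrized law of the singular values of $\Xi/\sqrt n$, then $\mu_n$ is carried by $[-3,3]$ with high probability, and Lemmas~\ref{lembump} and~\ref{lemlocal} give
\begin{equation}\label{rigid}
\sup_{I\ \mathrm{interval}}|\mu_n(I)-\semi_1(I)|\prec1/n.
\end{equation}

\subsection{Proof of Theorem~\ref{thmlower}}
We take $\sigma=1$. Let $\gamma$ be the standard Gaussian measure on $n\times n$ matrices, and $(P_t)$ the Ornstein--Uhlenbeck semigroup, with generator $\mathcal LF(U)=\mathrm{div}\nabla F(U)-U\cdot\nabla F(U)$. We draw $\Theta$ from a prior proportional to $e^H\gamma$, and we set $p_t=P_te^H/\int e^Hd\gamma$.

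With $e^{-2t_0}=1/2$, the matrix $U=Z/\sqrt2$ has law $p_{t_0}\gamma$. Tweedie's formula gives $\E[\Theta|Y]=Z/2+\nabla\log p_{t_0}(U)/\sqrt2$, and therefore
\begin{equation}\label{tweedie}
\E[L(r)-L(0)\,|\,Y]=-2\,U_r\cdot\nabla\log p_{t_0}(U).
\end{equation}
In this proof, $y_k$ and $\mu_n$ refer to the singular values of $U/\sqrt n$, and $\mu=\semi_1$.

\subsubsection*{Step 1: almost linear tilts}
If $V$ is smooth with $\|\nabla V\|\leq M$, then $\gamma$ and the law proportional to $e^V\gamma$ can be coupled within distance $M$. Indeed, drive their stationary Langevin diffusions by the same Brownian motion. Their distance at time $t$ is at most $M$ plus $e^{-t}$ times the initial distance, and we let $t\to\infty$.

Assume now that $\|\nabla H\|\leq M$ and that $\nabla H$ is $(M/n)$-Lipschitz. The vectors $\nabla P_tH(U)$ and $\nabla\log p_t(U)$ are both averages of $e^{-t}\nabla H(e^{-t}U+\sqrt{1-e^{-2t}}\,\xi)$. In the first one $\xi$ has law $\gamma$, and in the second one this law is tilted by an $M$-Lipschitz function. The coupling gives
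\begin{equation}\label{tilt}
\|\nabla\log p_t-\nabla P_tH\|\leq e^{-t}M^2/n\quad\textrm{everywhere.}
\end{equation}
Since $\log p_t$ is $M$-Lipschitz, the laws $p_t\gamma$ and $\gamma$ can also be coupled within distance $M$.

\subsubsection*{Step 2: almost eigenfunctions}
Let $\tau_j(u)=T_{2j}(u/2)\,\phi(|u|-3)$, where $T_{2j}$ is the Chebyshev polynomial, and let $F_j(U)=\sum_k\tau_j(y_k)$. Then $\tau_j(2\cos\alpha)=\cos(2j\alpha)$ and $\int\tau_i'\tau_j'\,d\mu=j^2\mathbf 1_{i=j}$. The derivatives of $\tau_j$ of order at most $4$ are bounded by $C^j$. Since $\nabla F_j=n^{-1/2}\sum_k\tau_j'(y_k)\mathbf u_k\mathbf v_k^*$, this gradient is bounded by $C^j$ and it is $(C^j/n)$-Lipschitz.

Set $k_j(u,v)=(\tau_j'(u)-\tau_j'(v))/(u-v)$. Formula~(\ref{jacobian}) gives
$$\mathcal LF_j=n\iint k_j\,d\mu_nd\mu_n-n\int u\tau_j'(u)\,d\mu_n+{1\over2}\int\Big(\tau_j''(u)-{\tau_j'(u)\over u}\Big)d\mu_n.$$
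The classical formula for the Hilbert transform of Chebyshev polynomials reads
$$2\int k_j(u,v)\mu(dv)-u\tau_j'(u)=-2j\,\tau_j(u),\qquad|u|\leq3.$$
So when $y_1\leq3$, the function $\mathcal LF_j+2jF_j$ equals a constant plus
$$n\iint k_j\,d(\mu_n-\mu)^{\otimes2}+{1\over2}\int\Big(\tau_j''(u)-{\tau_j'(u)\over u}\Big)d(\mu_n-\mu).$$
By~(\ref{rigid}) and integration by parts, this is at most $C^j\ell^C/n$ on an event of high $\gamma$-probability which does not depend on $j$. All the terms are always bounded by $C^jn$, so $\mathrm{Var}_\gamma(\mathcal LF_j+2jF_j)\leq C^j/n$.

Let $F_j^{(i)}$ be the Hermite component of degree $i$ of $F_j$. The last variance equals $\sum_{i\geq1}(i-2j)^2\|F_j^{(i)}\|_{L^2(\gamma)}^2$, and $i\leq(2j+1)(i-2j)^2$ for $i\neq2j$. Hence
\begin{equation}\label{eigen}
\|\nabla P_tF_j-e^{-2jt}\nabla F_j\|_{L^2(\gamma)}^2=\sum_{i\geq1}i\,(e^{-it}-e^{-2jt})^2\|F_j^{(i)}\|_{L^2(\gamma)}^2\leq e^{-2t}\,{C^j\over n}.
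\end{equation}

\subsubsection*{Step 3: the priors}
Let $J=\lfloor\sqrt{\log n}\rfloor$, so that $C^J=n^{o(1)}$, and let $\kappa\in(0,1)$ be a small constant. For $\beta\in[\pi/6,\pi/3]$, we set
$$c_j={\kappa\cos(2j\beta)\over j},\qquad H=-\sum_{j=1}^J2^jc_jF_j,\qquad\psi_\beta=\sum_{j=1}^Jc_j\tau_j.$$
Step~1 applies with $M=n^{o(1)}$. We combine~(\ref{tilt}) with~(\ref{eigen}), which we transfer to $p_t\gamma$ by the coupling. For $t\geq t_0$ we obtain
\begin{equation}\label{score}
\Big\|\nabla\log p_t+\sum_jc_je^{-2j(t-t_0)}\nabla F_j\Big\|_{L^2(p_t\gamma)}\leq e^{-t}n^{-1/2+o(1)}.
\end{equation}
Define $x_r\in[0,2]$ by $2n\,\mu([x_r,2])=r$. By~(\ref{rigid}), the coupling and Mirsky's inequality, we have under $p_t\gamma$
\begin{equation}\label{quantiles}
\E\Big[{1\over n}\sum_k|y_k-x_k|\Big]\leq n^{-1+o(1)}.
\end{equation}
In particular $\nabla F_i\cdot\nabla F_j=\int\tau_i'\tau_j'\,d\mu_n$ has mean $j^2\mathbf 1_{i=j}+O(n^{-1+o(1)})$. De Bruijn's identity now bounds the Kullback--Leibler divergence:
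\begin{equation}\label{KL}
\mathrm{KL}(p_{t_0}\gamma,\gamma)=\int_{t_0}^\infty\|\nabla\log p_t\|^2_{L^2(p_t\gamma)}\,dt\leq C\sum_jj\,c_j^2+o(1)\leq C\kappa^2\log J+o(1).
\end{equation}
Since $\E[\|U\|^2]\leq Cn^2$, we also deduce from~(\ref{tweedie}), (\ref{score}) and~(\ref{quantiles}) that
\begin{equation}\label{gain}
\E[L(r)-L(0)\,|\,Y]=-4n\,\mathcal G_\beta(x_r)+\eps_r,\quad\textrm{with}\quad\mathcal G_\beta(x)=-\int_x^2u\,\psi_\beta'(u)\,\mu(du)
\end{equation}
and $\E[\max_r|\eps_r|]=o(n)$. All these estimates are uniform in $\beta$.

\subsubsection*{Step 4: a hidden peak}
Write $x=2\cos\alpha$ with $\alpha\in[0,\pi/2]$. The density of $\mu$ at $x$, multiplied by $x$, equals $\sin(2\alpha)/\pi$. Moreover $\int_0^{\pi/2}\psi_\beta(2\cos\alpha)^2d\alpha\leq C\kappa^2$. An integration by parts thus gives $\mathcal G_\beta(x)=\pi^{-1}\sin(2\alpha)\psi_\beta(x)+O(\kappa)$.

We have the elementary estimate
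$$\sum_{j\leq J}{\cos(2jv)\over j}=\log\min\big(J,|\sin v|^{-1}\big)+O(1),$$
obtained by splitting the sum at $j=|\sin v|^{-1}$ and summing the tail by parts. Applying it to $v=\alpha\pm\beta$, we get
$$\mathcal G_\beta(2\cos\alpha)={\kappa\over2\pi}\Big[\sin(2\alpha)\,\log\min\big(J,|\alpha-\beta|^{-1}\big)+O(1)\Big].$$
Write $x_r=2\cos\alpha_r$ and choose $r_\beta$ such that $|\alpha_{r_\beta}-\beta|\leq1/J$. Since $\sin(2\beta)-1/2\geq1/3$, we have for all $r$
\begin{equation}\label{peak}
\mathcal G_\beta(x_{r_\beta})-\mathcal G_\beta(x_r)\geq{\kappa\over2\pi}\Big[{\log J\over3}\,\mathbf 1\{|\alpha_r-\beta|>J^{-1/2}\}-C\Big].
\end{equation}

Let $\beta$ range over a $3J^{-1/2}$-separated set of cardinality at least $\sqrt J/6$. If $\kappa$ is small enough, (\ref{KL}) and Fano's lemma provide a $\beta$ in this set under which $|\alpha_{\hat r}-\beta|>J^{-1/2}$ with probability at least $1/2$. (The residual $Y-OZ$ only acts as an independent randomization.) Under this prior, (\ref{gain}) and~(\ref{peak}) give
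$$\sup_A\Reg(\hat r)\geq\E[L(\hat r)-L(r_\beta)]\geq{\kappa\over3\pi}\,n\log J-Cn.$$
Since $\log J\sim\frac12\log\log n$, Theorem~\ref{thmlower} is proved.

\subsection{The overlaps}
We return to the setting of Lemma~\ref{lemlocal}, with $\eta\geq c/n$. For real $b$ with $|b|\leq3$, we set
$$B=W_t-b,\qquad\Phi_t(z,b)=\tr{BG_t(z)}+ts_t(z)^2+bs_t(z),\qquad\eps=\eta+{1\over n\eta}.$$
For a generic $b$, we only have $\Phi_t\prec1/(n\eta)$. The next lemma gains a power of $\eps$ when $b$ is well chosen.

Fix $T\in[1/2,2]$ and set $e(x)=-2T\re s_T(x)$. The matrix $H_0+W_T$ has eigenvalues $\pm y_k$ and eigenvectors $(\mathbf u_k,\pm\mathbf v_k)/\sqrt2$. We denote by $\pm e_k$ the diagonal entries of $W_T$ in this basis, in agreement with~(\ref{loss}).

\begin{lemma}\label{lemoverlap}
We have
$$\Phi_T(z,b)\prec{\eps^{1/4}+|b-e(\re z)|\over n\eta}\qquad\textrm{and}\qquad\max_{k:\,y_k\leq10}|e_k-e(y_k)|\prec n^{-1/24}.$$
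\end{lemma}

\begin{proof}
In the first two steps, $t\in[1/4,2]$ is fixed and omitted from the notation, and $\rho=\im s(z)$. For a matrix $M$ depending on $W$, let
$$\delta(M)=\tr{WM}-{t\over n}\sum_{i,j}\tr{\Gamma_{ij}\,\partial_{ij}M},$$
where $\partial_{ij}$ is the derivative in the direction $\Gamma_{ij}$. This is the quantity $\delta F$ of Lemma~\ref{lemdiv} for the field $F_{ij}=\sqrt{t/n}\,\tr{\Gamma_{ij}M}$, whose real and imaginary parts are treated separately. We have $\|F\|\leq C|M|_2/n$. A term $M'\Gamma_{ij}M''$ in $\partial_{ij}M$ contributes at most $C|M'|_2|M''|_2/n$ to $\|\nabla F\|$, and at most $C\|M'\|_\op\|M''\|_\op/n^2$ to $\|\nabla F\|_\op$.

\smallskip\noindent\emph{Step 1: one resolvent.}
For $M=G$, (\ref{covariance}) gives $\delta(G)=\tr{WG}+tg^2+t\tr{G^\circ G}/n$. By Lemmas~\ref{lemdiv} and~\ref{lemlocal},
$$\tr{WG}+tg^2\prec{1+|G|_2^2\over n}+{1\over n^2\eta^2}\prec{\rho+\eps\over n\eta}.$$
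Since $\Phi(z,b)=\tr{WG}+tg^2-(g-s)(tg+ts+b)$, we obtain
\begin{equation}\label{crude}
\Phi(z,b)\prec{|2ts+b|+\eps\over n\eta}.
\end{equation}

\smallskip\noindent\emph{Step 2: two resolvents.}
Let $b=-2t\re s(z)$. Let $\theta\leq C$ be deterministic and such that $\Phi(w,b)\prec\theta/(n\eta)$ for $|w-z|\leq\eta/2$. By~(\ref{crude}), $\theta=1$ is admissible. We claim that
\begin{equation}\label{two}
\tr{GBG}\prec{1\over\sqrt\eta}+{\theta\over n\eta^2}\qquad\textrm{and}\qquad\eta^2|GBG|_2^2\prec1+{\theta\over n\eta^2}+{1\over n^2\eta^3}.
\end{equation}
Let $G_1,G_2\in\{G,G^*\}$, with normalized traces $g_1,g_2$, and let $M=G_1BG_2$. The choice of $b$ gives $\tr{GBG}=\partial_z\Phi-2it\rho s'$, where the derivative is taken at fixed $b$, and $\tr{GBG^*}=\im\Phi/\eta$. So in all four cases, Cauchy's inequality yields
$$\tr M\prec\rho|s'|+{\theta\over n\eta^2}.$$
Since $\rho^2|s'|\leq C$ and $|s'|\leq C/\eta$, we have $\rho|s'|\leq C\eta^{-1/2}$. This proves the first bound in~(\ref{two}).

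The number $Q=|M|_2$ is the same in all four cases. We have
$$\partial_{ij}M=G_1\Gamma_{ij}G_2-G_1\Gamma_{ij}M-M\Gamma_{ij}G_2,$$
so by~(\ref{covariance}),
$$\tr{BG_1BG_2}=tg_1g_2-(tg_1+tg_2+b)\tr M+\delta(M)+O\Big({|G|_2^2+|G|_2Q\over n}\Big).$$
To apply Lemma~\ref{lemdiv}, we replace $W$ in the factor $B$ of $M$ by its projection on the convex set $\{\|W\|_\op\leq4\}$. The field becomes $C/(n^2\eta^3)$-Lipschitz, and with high probability neither its value nor its derivative changes. As $|G|_2^2\prec1/\eta$, the last two terms above are $\prec1+Q/(n\sqrt\eta)+1/(n^2\eta^3)$. Next, $g_1g_2\prec1$ and
$$(tg_1+tg_2+b)\tr M\prec\Big(\rho+{1\over n\eta}\Big)\Big(\rho|s'|+{\theta\over n\eta^2}\Big)\prec1+{1\over n\eta^{3/2}}+{\theta\over n\eta^2}.$$
Finally, $\eta^2Q^2=\tr{B\,(\im G)\,B\,(\im G)}$ is a linear combination of the four traces $\tr{BG_1BG_2}$. Therefore
$$\eta^2Q^2\prec1+{\theta\over n\eta^2}+{1\over n^2\eta^3}+{\eta Q\over n\eta^{3/2}},$$
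and solving for $\eta Q$ gives the second bound in~(\ref{two}).

\smallskip\noindent\emph{Step 3: the flow.}
We follow the characteristic~(\ref{charac}) for $t\in[T/2,T]$, with $b_t=-2t\re s$ and $\eps_t=\eta_t+1/(n\eta_t)$. We have $\tr{BG}=1-\tr{(H_0-z_t+b_t)G}$, and $z_t-b_t$ has time derivative $\bar s$. Setting $N=G(H_0-z_t+b_t)G=G-GBG$, we deduce from~(\ref{ito}) that
$$d\,\Phi_t(z_t,b_t)=\tr{N\,dW}+\Big(\big(\bar s-\tr N\big)\Delta_t-n^{-1}\tr{NG^\circ}\Big)dt.$$
With $\theta=1$, the bounds~(\ref{two}) give $\tr N\prec\sqrt{\eps_t}/\eta_t$ and $|N|_2^2\prec\eps_t/\eta_t^3$. So the drift is $\prec\sqrt{\eps_t}/(n\eta_t^2)$, and the bracket grows at a rate $\prec\eps_t/(n^2\eta_t^3)$.

We integrate these bounds using $\eps_t\leq\eps\eta_t/\eta$ and $d\eta_t=-\rho\,dt$. The total drift is $\prec\sqrt\eps/(n\eta\rho)$ and the total bracket is $\prec\eps/(n^2\eta^2\rho)$. By~(\ref{crude}), the value at time $T/2$ is $\prec1/(n\rho)$. Together with~(\ref{crude}) at time $T$, this gives
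$$n\eta\,\Phi_T(z,b_T)\prec\min\big(\sqrt\eps/\rho,\ \rho+\eps\big)\leq C\eps^{1/4}.$$
We have $|b_T-e(\re z)|\leq C\eta^{1/3}$ and $\Phi_T(z,b)-\Phi_T(z,b_T)=(b_T-b)(g_T-s_T)$. The first claim of the lemma follows.

It shows that $\theta=\eps^{1/4}$ is admissible in~(\ref{two}) at time $T$. For $z=y_k+i\eta$, keeping a single diagonal entry of $GBG$ gives
$$|e_k+2T\re s_T(z)|^2\leq2n\eta^4|GBG|_2^2\prec n\eta^2+\eps^{1/4}.$$
The choice $\eta=n^{-2/3}$ and Lemma~\ref{lemfree}(i) prove the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thmupper} and of the upper bound in Theorem~\ref{thmunknown}}
We condition on $\hat\sigma$, which is independent of $Z$, and we assume for the moment that $T=\sigma^2/\hat\sigma^2\in[1/2,2]$. The dilation of $Z/(\hat\sigma\sqrt n)$ is then of the form $H_0+W_T$. We write $s=s_T$ and $\rho=\im s$. For the ranks $r$ such that $y_{r+1}\leq6$, we set
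$$D(r)=\sum_{k>r}y_ke_k,\qquad\widehat D(r)={1\over n}\Div(f_{a_r})+2\sum_{k\leq r}f_{a_r}(y_k)\re\hat s(y_k).$$
When $\|W_T\|_\op\leq3$, we have $|e_k|\leq3$, so by~(\ref{loss}) the minimum of $L$ is attained at one of these ranks. Since $\hat r$ minimizes $\sum_{k>r}y_k^2-2\widehat D(r)$ and $|D(r)|\leq18n$, we then have
\begin{equation}\label{basic}
\begin{aligned}
L(\hat r)-\min_rL(r)&\leq4n\hat\sigma^2\max_r|\widehat D(r)-D(r)|\\
&\leq Cn\sigma^2\Big(\max_r|T\widehat D(r)-D(r)|+n\,|T^{-1}-1|\Big).
\end{aligned}
\end{equation}
Set $\hat e=-2T\re\hat s$. With $a=a_r$ we have $f_a(y_k)=y_k$ for $k>r$, and therefore
$$D(r)-T\widehat D(r)=\underbrace{\sum_{k\leq n}f_a(y_k)e_k-{T\over n}\Div(f_a)}_{\mathcal E_1(a)}\ -\ \underbrace{\sum_{k\leq r}f_a(y_k)\big(e_k-\hat e(y_k)\big)}_{\mathcal E_2(r)}.$$
We bound both terms for any $h\in[n^{-1/100},1/10]$, with constants which do not depend on $h$.

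\subsubsection*{Step 1: the smooth part}
The variable $\mathcal E_1(a)$ is of the form $\delta F$, for the field $\Xi\mapsto\sqrt{T/n}\sum_kf_a(y_k)\mathbf u_k\mathbf v_k^*$. This field is bounded by $C$ and it is $C/(nh)$-Lipschitz. For $u,v\geq0$ and $0\leq a\leq7$, we have
$$\Big|{f_a(u)-f_a(v)\over u-v}\Big|\leq{C\over h+|u-a|+|v-a|}\qquad\textrm{and}\qquad0\leq{f_a(u)+f_a(v)\over u+v}\leq1.$$
By Lemmas~\ref{lembump} and~\ref{lemlocal}, on an event $\Omega$ of high probability we have $\mu_n(I)\leq C|I|$ for all intervals $I\subset[-9,9]$ of length at least $h$. On $\Omega$, formula~(\ref{jacobian}) gives
$$V^2\leq C+C\iint{\mu_n(du)\,\mu_n(dv)\over(h+|u-a|+|v-a|)^2}\leq C\log(1/h).$$
The point $a$ takes at most $8/h$ values. Lemma~\ref{lemdiv} and a union bound yield
\begin{equation}\label{smoothpart}
\E\big[\max_a|\mathcal E_1(a)|\,\mathbf 1_\Omega\big]\leq C\log(1/h).
\end{equation}

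\subsubsection*{Step 2: the pilot}
Since $T\geq1/2$, the measure $\nu\boxplus\semi_T$ is a competitor in the definition of $\hat\mu$. Lemma~\ref{lemlocal} thus gives $\|g-\hat s\|_\D\prec1/n$ and $\|s-\hat s\|_\D\prec1/n$. We claim that for $z=u+i\eta\in\D$,
\begin{equation}\label{pilot}
\hat s(z)-s(z)\prec\min\Big({1\over n\eta},\ {1\over n^{1/4}},\ {1\over n\rho(u)^5}\Big).
\end{equation}
The first bound has just been proved. The second one follows from it for $\eta\geq n^{-3/4}$, and then by H\"older continuity down to $\eta=0$.

The third bound is trivial if $\rho(u)\leq n^{-1/5}$. Otherwise $\im\hat s(u)\geq\rho(u)/2$, and by Lemma~\ref{lemfree}(iii), $\hat s-s$ is analytic and bounded on the disc of center $u$ and radius $R=c\rho(u)^5\leq1$. For $\eta>R/2$ the first bound suffices. On the segment $[u,u+iR/2]$, the function $\hat s-s$ is within $C/n$ of its Taylor polynomial $P$ of degree $k=\lceil\log_2n\rceil$. Markov's inequality for polynomials gives $\max|P'|\leq4k^2R^{-1}\max|P|$ on this segment. So $\max|P|$ is at most twice the maximum of $|P|$ over the part where $\eta\geq R/(8k^2)$. There the first bound gives $P\prec1/(nR)$, and~(\ref{pilot}) is proved.

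\subsubsection*{Step 3: the correction}
Let $x=y_{r+1}$, $b=e(x)$ and $\chi=f_a\mathbf 1_{(x,\infty)}$. The function $\chi$ is supported in $[x,x+2h]$. Consider the signed measure
$$\zeta={1\over2n}\sum_ke_k(\delta_{y_k}-\delta_{-y_k})-b\mu_n-(\hat e-b)\hat\mu,$$
whose total variation is at most $C$. We have
\begin{equation}\label{split}
\mathcal E_2(r)=2n\int\chi\,d\zeta+2n\int\chi\,(\hat e-b)\,d(\hat\mu-\mu_n).
\end{equation}
By Lemma~\ref{lemfree}(i)--(ii) and~(\ref{pilot}), the function $\chi(\hat e-b)$ has total variation $\prec h^{1/3}$. By Lemma~\ref{lembump}, $(\hat\mu-\mu_n)(I)\prec1/n$ for all intervals $I\subset[-9,9]$. So the last term in~(\ref{split}) is $\prec h^{1/3}$.

By Stieltjes inversion, the measure $\hat e\hat\mu$ has transform $-T\hat s^2$. The transform of $\zeta$ is therefore
$$S(z)=\Phi_T(z,b)+(\hat s-s)(T\hat s+Ts+b).$$
Let $z=u+i\eta\in\D$ with $|z-x|\leq Ch$ and $\eta\geq n^{-0.99}$. Then $T\hat s+Ts+b\prec\rho(u)+h^{1/3}$ and $\eps\leq Ch$. Lemma~\ref{lemoverlap} and~(\ref{pilot}) give
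$$n\eta\,S(z)\prec h^{1/4}+\min\big(\rho(u),\ \eta\,\rho(u)^{-4}\big)\leq Ch^{1/5}.$$
For smaller $\eta$, we only use $\eta|S(z)|\leq C$.

With a dyadic partition of unity in $u-x$, we write $\chi$ as a sum of $O(\ell)$ bumps of widths between $n^{-0.98}$ and $8h$, plus a bounded remainder supported in $I_0=[x,x+4n^{-0.98}]$. By Lemma~\ref{lembump} with $k=200$, each bump contributes $\prec h^{1/5}/n$ to $\int\chi\,d\zeta$.

Both $\mu_n(I_0)$ and $\hat\mu(I_0)$ are $\prec n^{-0.98}$. By Lemma~\ref{lemoverlap} and~(\ref{pilot}), the numbers $e_k-b$ for $y_k\in I_0$ and the function $\hat e-b$ on $I_0$ are $\prec n^{-1/24}$. So the remainder contributes $\prec n^{-0.98-1/24}\leq h^{1/5}/n$.

All these bounds are uniform in $x$. Hence there is a numerical constant $C_0$ such that, with high probability,
\begin{equation}\label{roughpart}
\max_r|\mathcal E_2(r)|\leq\ell^{C_0}h^{1/5}.
\end{equation}

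\subsubsection*{Step 4: conclusion}
Take $K_0=5C_0$ and $h=\ell^{-K}$ with $K\geq K_0$. The bound~(\ref{roughpart}) is then at most $1$, and~(\ref{smoothpart}) is at most $CK\log\log n$. On the exceptional events, we use the bound
$$L(\hat r)\leq2\sigma^2\|\Xi\|^2+72\,n^2\hat\sigma^2,$$
which always holds and also covers bounded values of $n$. For $\hat\sigma=\sigma$ we have $T=1$, and Theorem~\ref{thmupper} follows from~(\ref{basic}).

When $\hat\sigma^2=\|Y-OZ\|^2/d$, we have $\E[(T^{-1}-1)^2]=2/d$. So the last term of~(\ref{basic}) contributes at most $C\sigma^2n^2/\sqrt d$. The event $T\notin[1/2,2]$ has probability at most $8/d$, and by the Cauchy--Schwarz inequality its contribution is of the same order. Finally, for $d=0$ we have $\Reg^+(n)\leq\E[L(n)]=n^2\sigma^2$.

\subsection{Proof of the lower bound in Theorem~\ref{thmunknown}}
In view of Theorem~\ref{thmlower}, it remains to prove a bound of order $n^2/\sqrt{1+d}$. Let $\delta=c/\sqrt{1+d}$. Under $\p_\pm$, let $\sigma^2=1\mp\delta$ and let $\Theta$ have independent $N(0,1\pm\delta)$ entries. In both cases $Z$ has independent $N(0,2)$ entries, and
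$$\E_\pm[L(r)-L(0)\,|\,Y]=\mp\delta\|Z_r\|^2.$$
The residual is independent of $Z$. Its two laws have Kullback--Leibler divergence $O(d\delta^2)$, so their total variation distance is at most $1/2$ for $c$ small. Therefore
$$\E_+[L(\hat r)-L(n)]+\E_-[L(\hat r)-L(0)]=\delta\,\E_+\big[\|Z\|^2-\|Z_{\hat r}\|^2\big]+\delta\,\E_-\big[\|Z_{\hat r}\|^2\big]\geq{\delta\over2}\,\E[\|Z\|^2].$$
The right-hand side equals $\delta n^2$. Hence $\sup_A\Reg(\hat r)\geq\delta n^2/2$ for one of the two values of $\sigma$.

\subsection{Proof of Propositions~\ref{proppen1} and~\ref{proppen2}}
We take $\sigma=1$ and $k=\lfloor\alpha n\rfloor$, where $\alpha\leq1/10$ is a small constant. We compare two experiments which share the same residual, of squared norm $R$.

In the first one, $\Theta$ has independent $N(0,2)$ entries. Let $b(j)$ be the sum of the $j$ smallest squared singular values of $Z$. Since $\E[\Theta|Y]=2Z/3$, we have
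\begin{equation}\label{exp1}
\E[L(n-j)-L(n)\,|\,Y]=b(j)/3.
\end{equation}

In the second one, $\Theta=\mathrm{diag}(\lambda I_{n-k},0)$, and $\lambda\to\infty$ with $n$ fixed. Let $\Xi'$ be the lower right $k\times k$ block of the noise, and $a(j)$ the sum of its $j$ smallest squared singular values. By block inversion, $Z^{-1}\to\mathrm{diag}(0,(\Xi')^{-1})$. So the $k$ smallest singular values of $Z$, and their singular vectors, converge to those of $\Xi'$. For $j\leq k$, this gives
\begin{equation}\label{exp2}
\|Y-X\widehat A_{n-j}\|^2\to R+a(j)\quad\textrm{and}\quad L(n-j)-L(n-k)\to a(k)-a(j).
\end{equation}
For $j>k$, we have $L(n-j)\geq\lambda^2$.

Let $q$ be the quantile function of the quarter circle law on $[0,2]$, and $\Psi(v)=v^{-3}\int_0^vq^2$. Since $q$ is strictly convex and $q(0)=0$, the function $\Psi$ is strictly increasing, from $\Psi(0)=\pi^2/12$ to $\Psi(1)=1$. By~(\ref{rigid}), with high probability and uniformly in $\sqrt n\leq j\leq k$,
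$$a(j)=(1+o(1))\,{j^3\over k}\,\Psi(j/k)\qquad\textrm{and}\qquad b(j)=(1+o(1))\,{3j^3\over n}\,\Psi(j/n).$$
If $m>n$, we also have $R\geq n/2$ with high probability. We work on these events. Let $i\leq k/2$ and $0.9k\leq j\leq k$. Then $a(j)-a(i)\geq0.45k^2$ and $b(j)\leq0.35k^2$, so
\begin{equation}\label{cross1}
a(j)-a(i)-b(j)+b(i)\geq k^2/10.
\end{equation}
If $m>n$, we also have
\begin{equation}\label{cross2}
(R+a(j))(R+b(i))-(R+a(i))(R+b(j))\geq{Rk^2\over10}+a(j)b(i)-a(i)b(j)>0.
\end{equation}
Indeed, for $i<\sqrt n$ we have $a(i)b(j)=O(n^{5/2})=o(Rk^2)$. For $i\geq\sqrt n$, we have
$${a(j)b(i)\over a(i)b(j)}\geq(1+o(1))\,{\Psi(0.9)\,\Psi(0)\over\Psi(0.5)\,\Psi(\alpha)},$$
which exceeds $1$ if $\alpha$ is small enough.

Suppose that the criterion selects $n-i$ in the first experiment and $n-j$ in the second one. Adding the two optimality inequalities cancels the penalty. For $\lambda$ large, the result contradicts~(\ref{cross1}) in the case of Criterion~(\ref{critknown}), with $\sigma^2$ or $\hat\sigma^2$, and it contradicts~(\ref{cross2}) in the case of Criterion~(\ref{critunknown}).

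So with high probability, for all $\lambda$ large enough, the selected ranks $n-\hat\imath$ and $n-\hat\jmath$ satisfy one of the conditions $\hat\imath>k/2$, $\hat\jmath<0.9k$ or $\hat\jmath>k$. In each case, by~(\ref{exp2}), the quantity
$$b(\hat\imath)/3+L(n-\hat\jmath)-L(n-k),$$
where $L$ is the loss in the second experiment, has a lower limit at least $cn^2$ as $\lambda\to\infty$. On the exceptional event, this lower limit is nonnegative. Since $L(n-k)\leq4\|\Xi\|^2$, Fatou's lemma applies. By~(\ref{exp1}), the expectation of this quantity is at most $2\sup_A\Reg(\hat r)$, which is therefore at least $cn^2/2$.

The last claim of Proposition~\ref{proppen1} follows from $\min_r\E[L(r)]\leq n^2\sigma^2$.

\end{document}
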